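# On the Limits of Fast Algorithms for Restricted Disjunctive Temporal Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove lower bounds for the restricted disjunctive temporal problems (RDTPs) of (Kumar 2005). Let $S$ be the size of an instance with polynomially bounded integer data. Without disjunctions, consistency can be decided in nearly linear expected time. With them, $O(S^2\log S)$ time suffices.

We will first show that the exponent 2 cannot be lowered unless Boolean formulas with a balanced $\forall\exists$ prefix can be evaluated exponentially faster than by exhaustive search. This holds even when every disjunction only offers a single event two time windows. We will then rule out time $O(S^{4/3-\epsilon})$ under the weaker assumption that formula satisfiability has no such speedup. The same construction gives an *unconditional* $\Omega(S^{4/3-\epsilon})$ bound for solvers that combine arbitrary Boolean reasoning with temporal inferences on three events at a time.

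Finally, we will give certificates of inconsistency of size $\tilde O(S^{3/2})$. They show that a deterministic reduction from satisfiability cannot give the quadratic bound unless unsatisfiability has unexpectedly short proofs.

## Introduction

Planners and schedulers check temporal constraints again and again as they search, so the cost of a single check matters even when it is polynomial. In a simple temporal problem (STP), events $X_0,X_1,\dots,X_N$ with $X_0=0$ must be scheduled subject to constraints $L\le X_b-X_a\le U$. An STP is consistent exactly when its *distance graph* has no negative cycle (see (Dechter *et al.* 1991)). Allowing arbitrary disjunctions of such constraints gives the NP-complete disjunctive temporal problem (see (Stergiou and Koubarakis 1998)).

RDTPs lie between the two. Their constraints take three forms:

- (Type 1) $L\le X_b-X_a\le U$, where either side may be absent.
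- (Type 2) $X_a\in[L_1,U_1]\vee\dots\vee X_a\in[L_k,U_k]$.
- (Type 3) $X_a\in[L_1,U_1]\vee X_b\in[L_2,U_2]$.

We write $\Delta$ for the total number of disjuncts in Type 2 and Type 3 constraints. The *size* $S$ is $\Delta$ plus the number of events and Type 1 constraints. All numbers in an instance are integers of magnitude $S^{O(1)}$, time is measured on a word RAM, and $\tilde O$ hides logarithmic factors.

RDTPs were shown to be tractable in (Kumar 2005), by proving that minimal conflicts involve at most two disjuncts and give rise to connected row-convex constraints. Faster algorithms, based on shortest paths and 2-SAT, appear in (Comin and Rizzi 2018). These take $\tilde O(S^2)$ time when only one type of disjunction is present. Further algorithms for Types 1 and 2 are studied in (Sartori *et al.* 2023).

STPs, on the other hand, can now be solved in $\tilde O(S)$ expected time (see (Bernstein *et al.* 2022)). It is natural to ask whether RDTPs can follow. The hardness results we know of concern larger classes of constraints (see (Comin and Rizzi 2018) and (Bodirsky and Mamino 2018)). We know of no earlier superlinear lower bound for RDTPs themselves.

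In this paper, we will prove the following four results. The two hypotheses are stated in the next section.

1. If exhaustive search is essentially optimal for $\forall\exists$ formulas, then the running time $\tilde O(\Delta S)$ has the best possible exponent for $\Delta\le S^\gamma$, for every rational $0<\gamma\le1$ (Theorem 1). In effect, each disjunction costs a pass over the whole network.
2. If exhaustive search is essentially optimal for formula satisfiability, then RDTPs cannot be solved in $O(S^{4/3-\epsilon})$ time (Theorem 2).
3. With no hypothesis, a solver whose temporal inferences involve three events at a time must handle $\Omega(S^{4/3-\epsilon})$ inequalities on an explicit family of RDTPs (Theorem 3).
4. Every inconsistent RDTP has a refutation of this kind with $\tilde O(S^{3/2})$ inequalities (Theorem 4). Raising the exponent $4/3$ in Theorem 3 would improve the lower bound of (Coppersmith and Elkin 2006) on distance preservers.

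The main tool for Theorems 2 and 3 is a graph with $W$ inputs, $W$ outputs and only $O(W^{1+\epsilon})$ edges, in which the distance from input $a$ to output $b$ is exactly $2(a-b)^2$ plus a constant.

Several ingredients are borrowed. Forcing numbers to agree through a sum of squares goes back to (Behrend 1946), and is used around cycles in (Vrana and Christandl 2017). Straight lines serve as unique paths in (Hesse 2003) and (Coppersmith and Elkin 2006), and our arrangement of lines is that of (Elekes 2002). Other reductions from satisfiability problems to sparse graph problems appear in (Lincoln *et al.* 2018). The sampling behind Theorem 4 follows (Ullman and Yannakakis 1991), and a related link to distance preservers appears in (Kogan and Parter 2022).

## Formulas, Branching Programs and Exhaustive Search

In this section, we will state our hypotheses and review the model that our reductions simulate. A *formula* $F$ is built from $n$ Boolean variables and the constants by $\wedge$, $\vee$ and $\neg$. Its length is $|F|$.

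**Hypothesis 1:** For no $\delta>0$ can the satisfiability of formulas be decided in time $2^{(1-\delta)n}|F|^{O(1)}$.

**Hypothesis 2:** For no $\delta>0$ and rational $0<\alpha\le1/2$ can sentences $\forall x\,\exists y\,F(x,y)$, in which $x$ consists of $\lfloor\alpha n\rfloor$ of the $n$ variables, be evaluated in time $2^{(1-\delta)n}|F|^{O(1)}$.

Hypothesis 2 implies Hypothesis 1, since we can enumerate $x$. Our reductions are deterministic, so the lower bounds apply to randomized algorithms if the hypotheses are assumed for them.

The choice of hypotheses needs some care. The all-pairs shortest paths hypothesis was recently refuted (see (Alman and Vassilevska Williams 2026)), as were the exponential time hypotheses for clauses of fixed width (see (MIT Hardness Group *et al.* 2026)). We use none of these.

The latter paper notes that the hypothesis of (Cygan *et al.* 2016) for CNF formulas of *unbounded* width remains open. That hypothesis implies Hypothesis 1, which is of the more cautious kind proposed in (Abboud *et al.* 2016). Hypothesis 2 is our analogue, for general formulas, of the fixed-width hypothesis in (Abboud *et al.* 2020). We know of no refutation of it, but it has been studied less.

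**Definition 1** (*programs*): A (nondeterministic branching) *program* of length $T\ge1$ is a directed multigraph with nodes in levels $0,\dots,T$. Level 0 consists of a *start* node, and level $T$ of an *accept* node. An arc of level $t$ leads from level $t$ to level $t+1$, and is labeled with a literal. The program *accepts* an assignment if some path from start to accept has only true labels. Its size $\sigma>T$ is its number of nodes and arcs.

**Lemma 1:** Given $F$, we can build in polynomial time a program of size $O(|F|^2)$ that accepts exactly the satisfying assignments of $F$.

**Proof:** Push the negations to the leaves. A literal is one arc, *true* is a pair of parallel arcs with opposite labels, and *false* is a pair of nodes with no arc. For $\wedge$, join two programs in series. For $\vee$, pad the shorter one with copies of *true*, and join them in parallel. The length never exceeds $|F|$, so each connective adds $O(|F|)$ to the size. ∎

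We write $[k]=\{0,\dots,k-1\}$. We will repeatedly use the fact that if $h_0+\dots+h_{T-1}=Tb$, then

$$\sum_t h_t^2=Tb^2+\sum_t(h_t-b)^2. \tag{1}$$

Throughout, $D$ denotes a constant chosen according to $\epsilon$. Hidden constants may depend on it.

## Restricted Disjunctive Temporal Problems Revisited

In this section, we will first record a quadratic algorithm for all three types of constraints together. It is a small variation on the algorithms of (Kumar 2005) and (Comin and Rizzi 2018). We will then show that one RDTP can put many separate questions to the same distance graph.

In the distance graph, a Type 1 constraint $X_b-X_a\le w$ is an edge from $X_a$ to $X_b$ of weight $w$. We write $dist$ for distances in this graph.

Call an inequality $X_a\le c$ or $X_a\ge c$ a *bound*. A Type 3 constraint is a conjunction of four clauses with two bounds each. After its intervals are sorted and merged, a Type 2 constraint is the conjunction of $X_a\ge L_1$, $X_a\le U_k$ and the clauses $(X_a\le U_i)\vee(X_a\ge L_{i+1})$.

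Treat each of these $O(\Delta)$ bounds as a Boolean variable. Let $\Phi$ be the 2-CNF formula consisting of:

- the clauses just described;
- the unit clauses $(X_0\le0)$ and $(X_0\ge0)$;
- a *conflict clause* $\neg(X_a\le c)\vee\neg(X_b\ge c')$ for every pair of bounds with $c+dist(X_a,X_b)<c'$.

**Lemma 2:** If the Type 1 constraints are consistent, then the RDTP is consistent if and only if $\Phi$ is satisfiable. Consistency can be decided in $O(S^2\log S)$ time, and in $\tilde O((\Delta+1)S)$ expected time.

**Proof:** The truth values of the bounds in any solution satisfy $\Phi$. Conversely, take a satisfying assignment, and add its true bounds to the distance graph. All the new edges touch $X_0$.

A simple negative cycle must use a new edge, so we may start it at $X_0$, and only its first and last edges can be new. Let $X_a\le c$ be the bound of the first edge if that edge is new, and $X_0\le0$ otherwise. Define $X_b\ge c'$ from the last edge in the same way. Then $c+dist(X_a,X_b)-c'<0$, which violates a conflict clause. Hence the enlarged STP has a solution, and this solves the RDTP.

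For the running time, first solve the Type 1 constraints by the Bellman-Ford algorithm or by (Bernstein *et al.* 2022). Use the solution to make the edge weights nonnegative, and run Dijkstra's algorithm from at most $\Delta+1$ events. Finally, solve $\Phi$ in $O((\Delta+1)^2)$ time (see (Aspvall *et al.* 1979)). ∎

**Definition 2** (*queries*): Let $G$ be a directed graph with nonnegative integer weights $w$ and distances $d$. A *query* is a triple $(s,t,\theta)$ of two nodes and an integer $\theta\ge0$. It *holds* if $d(s,t)\le\theta$.

Figure 1 gives each query its own period of time. A query that holds pushes the schedule into the next, earlier period, where the same constraints are used again.

> **ALGORITHM:** CHAIN-QUERIES
> **INPUT:** A graph $G$, queries $(s_i,t_i,\theta_i)$ for $1\le i\le Q$, and an integer $M>\max_i\theta_i$.
> **OUTPUT:** An RDTP.
>
> (1) Let $\ell_i=(Q+1-i)M$ and $H=(Q+1)M$.
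>
> (2) Create an event $X_v$ for every node $v$. Add $X_v-X_u\le w(u,v)$ for every edge $(u,v)$.
>
> (3) Add $X_{s_1}\le\ell_1$ and $X_{t_Q}\ge\ell_Q+\theta_Q+1$.
>
> (4) For every $i<Q$, add the following, using the same form throughout:
>
> - (Type 3 form) $X_{t_i}\in[\ell_i+\theta_i+1,H]\ \vee\ X_{s_{i+1}}\in[0,\ell_{i+1}]$.
> - (Type 2 form) A new event $Y_i$, with $Y_i-X_{t_i}\le0$, $\ X_{s_{i+1}}-Y_i\le M$, and $Y_i\in[0,\ell_{i+1}-M]\ \vee\ Y_i\in[\ell_i+\theta_i+1,H]$.
>
> **END ALGORITHM**

Figure 1: Shows how a list of queries is turned into a single RDTP. All the schedules we construct lie in $[0,H]$, so a missing side of a Type 1 constraint may be filled in with $\pm H$.

**Lemma 3:** In either form, the RDTP of Figure 1 is inconsistent if and only if all the queries hold.

**Proof:** Suppose that all the queries hold and that a solution exists. In both forms, step (4) implies that $X_{t_i}>\ell_i+\theta_i$ or $X_{s_{i+1}}\le\ell_{i+1}$. If $X_{s_i}\le\ell_i$, then summing the constraints along a shortest path gives $X_{t_i}\le\ell_i+\theta_i$. By induction from $X_{s_1}\le\ell_1$, we obtain $X_{t_Q}\le\ell_Q+\theta_Q$. This contradicts step (3).

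Now suppose that query $j$ fails, and put $X_v=\ell_j+\min(d(s_j,v),M)$. This satisfies step (2), because the weights are nonnegative. All these values lie in $[\ell_j,\ell_j+M]$, with $X_{s_j}=\ell_j$ and $X_{t_j}\ge\ell_j+\theta_j+1$. Therefore

$$X_{s_i}\le\ell_i\ \text{ for all } i\le j,\qquad X_{t_i}\ge\ell_i+\theta_i+1\ \text{ for all } i\ge j. \tag{2}$$

This satisfies step (3) and the Type 3 form. For the Type 2 form, put $Y_i=X_{s_{i+1}}-M$ for $i<j$, and $Y_i=X_{t_i}$ for $i\ge j$. By (2) and $\ell_j\ge M$, each $Y_i$ lies in one of its windows. Its other two constraints hold because any two values $X_v$ differ by at most $M$. ∎

## Lower Bounds for RDTPs

In this section, we will apply Lemma 3 to three families of graphs. In each of them, a path represents an assignment by its starting point and its slope. Equation (1) keeps the slope constant, so the nodes need not store it.

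### A Tight Bound from Quantified Formulas

**Lemma 4:** Fix $D\ge1$. Let $\Pi$ be a program of size $\sigma$ on variables $x\in\{0,1\}^p$ and $y\in\{0,1\}^{p'}$, where $p\le p'$. In time $2^{(1+3/D)p'}\sigma^{O(1)}$, we can build a directed graph with nodes $s_x$ and $t_x$ for every $x$, such that $s_x$ reaches $t_x$ if and only if $\Pi$ accepts $(x,y)$ for some $y$.

**Proof:** Let $T$ be the length of $\Pi$, and let $K=2^{\lceil p'/D\rceil}$. Split each of $x$ and $y$ into $D$ blocks of at most $\log_2K$ bits. A number in $[K]$ encodes a block by its low-order bits.

Subdivide every arc of $\Pi$ into $D$ consecutive *moves*, numbered $1,\dots,D$. After the accept node, append $D$ *return moves*, numbered in the same way and ending at a *final* node.

The nodes of our graph are the triples $(\nu,z,c)$, where $\nu$ is a node of this extended program, $z\in[(T+1)K]^D$ and $c\in[DTK^2+1]$. For each move numbered $g$ and each $h\in[K]$, there are edges that advance $\nu$ along the move and act on $(z,c)$ as follows, whenever the result is in range.

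- A move of an arc of level $t$ adds $h$ to $z_g$ and $h^2$ to $c$. If the label of the arc belongs to block $g$ of $y$, we require that $h$ make it true. If the label belongs to block $g$ of $x$, we require that $z_g-th$, computed before the move, lie in $[K]$ and make it true.
- A return move subtracts $Th$ from $z_g$ and $Th^2$ from $c$.

There are $K^{D+3}\sigma^{O(1)}$ candidate nodes and edges, which gives the time bound. Let $a=(a_1,\dots,a_D)$ encode the blocks of $x$. Put $s_x=(\text{start},a,0)$ and $t_x=(\text{final},a,0)$.

Suppose that $\Pi$ accepts $(x,y)$, and let $b_1,\dots,b_D$ encode $y$. Follow an accepting path, and choose $h=b_g$ in every move numbered $g$. Before move $g$ of level $t$ we have $z_g=a_g+tb_g$, so all the requirements are met. The values stay in range, and the path ends at $t_x$.

Conversely, take a path from $s_x$ to $t_x$. Let $h_{g,t}$ be its choice in move $g$ of level $t$, and $b_g$ its choice in return move $g$. Since $z$ returns to $a$, we have $\sum_th_{g,t}=Tb_g$ for every $g$. Since $c$ returns to 0, equation (1) gives $\sum_{g,t}(h_{g,t}-b_g)^2=0$.

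Every choice $h_{g,t}$ therefore equals $b_g$, and every tested number $z_g-th$ equals $a_g$. So all the labels on the path are true for $x$ and the assignment $y$ encoded by $b_1,\dots,b_D$. ∎

**Theorem 1:** Assume Hypothesis 2. For every rational $0<\gamma\le1$ and every $\epsilon>0$, the consistency of RDTPs with $\Delta\le S^\gamma$ cannot be decided in $O(S^{1+\gamma-\epsilon})$ time. In particular, RDTPs cannot be solved in $O(S^{2-\epsilon})$ time. This remains true under either of the following restrictions:

- All disjunctions are of Type 2 with two windows, and all Type 1 constraints not involving $X_0$ read $X_b-X_a\le0$ or $X_b-X_a\le1$.
- All disjunctions are of Type 3, and all Type 1 constraints not involving $X_0$ read $X_b\le X_a$.

**Proof:** We may assume $\epsilon<\gamma$. Let $\alpha=\gamma/(1+\gamma)$, $p=\lfloor\alpha n\rfloor$ and $p'=n-p$. Given $\forall x\exists yF$, apply Lemmas 1 and 4, and give every edge the weight 0. Apply Figure 1 to the $2^p$ queries $(s_x,t_x,0)$, with $M=1$. The two forms satisfy the two restrictions. By Lemma 3, the RDTP is inconsistent exactly when the sentence is true.

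We have $\Delta\le2^{p+1}$. Add isolated events, if necessary, until $S\ge2^{(p+1)/\gamma}$. Since $p/\gamma\le n/(1+\gamma)$ and $p'\le n/(1+\gamma)+1$, the size and the construction time are at most $2^{(1+3/D)n/(1+\gamma)}|F|^{O(1)}$. An algorithm as in the statement would thus evaluate the sentence in time

$$2^{(1+3/D)(1-\epsilon/(1+\gamma))n}\,|F|^{O(1)}.$$

For large $D$, this contradicts Hypothesis 2. ∎

By Lemma 2, the exponent $1+\gamma$ is attained. The quadratic bound uses only the case $\alpha=1/2$ of the hypothesis.

### A Sparse Network for Squared Distances

An inconsistent RDTP in Figure 1 asserts that for *every* query there *exists* a short path. Unsatisfiability has no existential quantifier to match this. To work from Hypothesis 1, we will therefore make the paths very long, so that each one rules out many assignments.

Lemma 4 is too wasteful for this purpose, because it loses a factor of $T$ in each of its $D$ coordinates. We will instead use a single coordinate, and make each step sparse with the network in Figure 2.

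> **ALGORITHM:** BUILD-NETWORK
> **INPUT:** Integers $r\ge2$ and $D\ge0$.
> **OUTPUT:** A graph whose inputs and outputs are indexed by $[W]$, where $W=r^D$.
>
> (1) If $D=0$, RETURN a single edge of weight 0.
>
> (2) Let $k=W/r$. For all $m\in[2r-1]$ and $\rho\in[4]$, let $C(m,\rho)$ be a new copy of BUILD-NETWORK$(r,D-1)$.
>
> (3) For every input $a=ka_1+a_0$ (with $a_0\in[k]$) and every $b'\in[r]$:
> Let $\lambda=k(a_1-b')$. Add an edge of weight $\lambda^2+4\lambda a_0$ from input $a$ to input $a_0$ of $C(a_1+b',\ a_1\bmod4)$.
>
> (4) For every output $b=kb_1+b_0$ (with $b_0\in[k]$) and every $a'\in[r]$:
> Let $\mu=k(a'-b_1)$. Add an edge of weight $\mu^2-4\mu b_0$ from output $b_0$ of $C(a'+b_1,\ a'\bmod4)$ to output $b$.
>
> **END ALGORITHM**

Figure 2: Shows the network for squared distances. Each end of a path guesses the leading digit of the other end, and a wrong guess makes the path longer.

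**Lemma 5:** The graph of Figure 2 has at most $10^Dr^{D+1}$ edges, with integer weights in $[-W^2,3W^2]$. For all $a,b\in[W]$, there is a unique shortest path from input $a$ to output $b$, and its weight is $2(a-b)^2$.

**Proof:** We use induction on $D$, the case $D=0$ being clear. The number of edges is at most $8r\cdot10^{D-1}r^D+2r^{D+1}\le10^Dr^{D+1}$. Since $|\lambda|\le W$ and $0\le a_0\le W/2$, we have

$$-W^2\le-4a_0^2\le\lambda^2+4\lambda a_0\le3W^2.$$

The weights in step (4) are bounded in the same way.

A path from $a$ to $b$ enters and leaves the same copy. Its guesses therefore satisfy $a_1+b'=a'+b_1$ and $a_1\equiv a'\pmod 4$. So $e=a_1-a'=b_1-b'$ is a multiple of 4. With $\xi=k(a_1-b_1)$, we have $\lambda=\xi+ke$ and $\mu=\xi-ke$. By induction, the least weight of a path with these guesses is

$$\lambda^2+4\lambda a_0+2(a_0-b_0)^2+\mu^2-4\mu b_0\;=\;2(\xi+a_0-b_0)^2+2ke\,\bigl(ke+2(a_0+b_0)\bigr).$$

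The first term on the right is $2(a-b)^2$. If $e\ne0$, then $|ke|\ge4k>2(a_0+b_0)\ge0$, so the second term is positive. The case $e=0$ occurs for exactly one pair of guesses, namely $a'=a_1$ and $b'=b_1$. Inside the copy that they select, the shortest path is unique by induction. ∎

The graph has $2D+2$ layers, every edge leads from one layer to the next, and there are no parallel edges. From now on, we add $W^2$ to every weight, and call the result the *network of width $W$*. Its weights are nonnegative, and its distances are $2(a-b)^2+\kappa$, where $\kappa=(2D+1)W^2$.

For fixed $D\ge1$ and any $W_0\ge2$, the choice $r=\lceil W_0^{1/D}\rceil$ gives a network of width between $W_0$ and $2^DW_0$. It has $O(W_0^{1+1/D})$ nodes and edges.

### A Superlinear Bound from Satisfiability

**Lemma 6:** Fix $D\ge1$. Given a formula $F$ on $n$ variables, we can build in time $2^{(3/4+1/D)n}|F|^{O(1)}$ a graph and a list of queries, all of which hold if and only if $F$ is unsatisfiable.

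**Proof:** By adding dummy variables, assume that $n=4Dm$ for an integer $m$. Let $x$ be the first $3n/4$ variables, and $y$ the rest. Join in series the programs for $\neg F(x,y)$, over all $2^{n/4}$ values of $y$. The resulting program $\Pi$ reads only $x$, and accepts every $x$ exactly when $F$ is unsatisfiable. Its length $T$ and size $\sigma$ are at most $2^{n/4}|F|^{O(1)}$.

*Encoding.* For $1\le g\le2D$, let $q_g=1+g\,(2D)!\,2^m$. These numbers exceed $2^m$ and are $O(2^m)$. They are pairwise coprime: a prime dividing two of them divides their difference, and hence $(2D)!\,2^m$, which is impossible.

Split $x$ into $3D$ blocks of $m$ bits. By the Chinese remainder theorem, we can encode $x$ by nonnegative integers $a=O(2^{n/2})$ and $b=O(2^{n/4})$ such that:

- block $g$ is $a\bmod q_g$, for $1\le g\le2D$;
- block $2D+g$ is $b\bmod q_g$, for $1\le g\le D$.

Every variable of $x$ is thus a specified bit of the pair $(a\bmod q,\ b\bmod q)$, for one modulus $q$ associated with that variable. Choose a network whose width $W$ exceeds every $a+Tb$, with $W\le2^{n/2}|F|^{O(1)}$.

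*The graph.* Create a node $(\nu,z)$, called a *station*, for every node $\nu$ of $\Pi$ and every $z\in[W]$. Consider an arc from $\nu$ to $\nu'$ of level $t$, and let $q$ be the modulus associated with its label. For every pair $(\rho,\rho')\in[q]^2$ whose specified bit makes the label true, add a new copy of the network. Attach it by edges of weight 0:

- from $(\nu,z)$ to input $z$, for all $z\equiv\rho+t\rho'\pmod q$;
- from output $z'$ to $(\nu',z')$, for all $z'\equiv\rho+(t+1)\rho'\pmod q$.

The query for $x$ is

$$\bigl((\text{start},a),\ (\text{accept},a+Tb),\ T(2b^2+\kappa)\bigr).$$

There are $2^{3n/4}$ queries. The graph has size $O(\sigma\,2^{2m}\,W^{1+1/D})$, which is within the stated bound.

*Correctness.* We show that the query for $x$ holds exactly when $\Pi$ accepts $x$. If $\Pi$ accepts $x$, follow an accepting path through the positions $a+tb$, using the copies with $(\rho,\rho')=(a\bmod q,\ b\bmod q)$. The weight is $T(2b^2+\kappa)$.

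Conversely, take a path of at most this weight. It visits stations at positions $z_0=a,\ z_1,\dots,z_T=a+Tb$. By Lemma 5 and equation (1), its weight is at least

$$T(2b^2+\kappa)+2\sum_t(z_{t+1}-z_t-b)^2.$$

Hence $z_t=a+tb$ for all $t$. Subtracting the two congruences at level $t$ gives $\rho'\equiv b$, and then $\rho\equiv a\pmod q$. So the label of every arc used is true for $x$. ∎

**Theorem 2:** Assume Hypothesis 1. For every $\epsilon>0$, the consistency of RDTPs cannot be decided in $O(S^{4/3-\epsilon})$ time. This remains true if all disjunctions are of Type 2 with two windows, or if all are of Type 3.

**Proof:** Apply Figure 1 to the output of Lemma 6, with $M=1+\max_i\theta_i$. By Lemma 3, the RDTP is consistent exactly when $F$ is satisfiable. Its numbers are $O(QTW^2)=O(S^4)$.

We may assume $\epsilon<1/3$. An algorithm as in the statement would then decide satisfiability in time $2^{(3/4+1/D)(4/3-\epsilon)n}|F|^{O(1)}$. For large $D$, this contradicts Hypothesis 1. ∎

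### An Unconditional Bound for Local Reasoning

In this subsection, we will dispense with hypotheses, and restrict instead the way in which a solver reasons about time.

**Definition 3** (*local refutations*): An *atom* is an inequality $X_b-X_a\le c$ between two distinct events, where $c$ is any real number and $X_0$ is allowed. A truth assignment to a set $\mathcal A$ of atoms is *locally realizable* if any three events can be given real values under which all atoms of $\mathcal A$ among them have their assigned truth values.

The set $\mathcal A$ is a *local refutation* of an RDTP if it contains the atoms of the input, and no locally realizable assignment satisfies all the constraints, read as Boolean combinations of atoms.

Suppose that a solver proves inconsistency by Boolean reasoning, together with valid temporal inferences that each involve at most three events. Then the input atoms and the atoms it mentions form a local refutation. Composing two constraints and relaxing an edge are inferences of this kind. A negative cycle with $k$ edges can be broken into at most $k$ of them.

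The model therefore covers the deterministic algorithms of (Kumar 2005) and (Comin and Rizzi 2018), search with nogood recording (see (Tsamardinos and Pollack 2003)), and SAT encodings by transitivity constraints (see (Strichman *et al.* 2002)). The solver may invent any atoms it likes, and its Boolean reasoning is free. An inconsistent STP always has a local refutation with $O(S)$ atoms.

Our example is as follows. Let $K\ge2$, $T=4K-1$ and $\Lambda=K^4$. Join $T$ copies of the network for $W_0=5K^2$ in series, identifying the outputs of each copy with the inputs of the next. Multiply all weights by $\Lambda$. The inputs and outputs of these $T$ copies are the *stations* $(t,z)$, for $0\le t\le T$. For every $a\in[K^2]$ and $b\in[K]$, take the query

$$\bigl((0,a),\ (T,a+Tb),\ \Lambda T(2b^2+\kappa)\bigr).$$

Let $\mathcal I_K$ be the Type 3 form of Figure 1 for these $K^3$ queries, with $M=\Lambda+\max_i\theta_i$. Its size is $O(K^{3+2/D})$.

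By Lemma 5 and equation (1), every query holds with equality. Its shortest path is unique, and passes through the stations $(t,a+tb)$. In particular, $\mathcal I_K$ is inconsistent.

Fix a query $j$, with shortest path $P$, and a number $\tau\in[\Lambda]$. Define a schedule $\psi$ by $\psi(X_0)=0$ and

$$\psi(X_v)=\begin{cases}\ell_j+d(s_j,v)&\text{if } v\in P,\\[2pt] \ell_j+\min(d(s_j,v),M)-\tau&\text{if } v\notin P.\end{cases}$$

For an edge $e$ of $P$, let $\psi_e$ be obtained from $\psi$ by *raising* by 1 all the nodes of $P$ that come after $e$.

**Lemma 7:** The schedule $\psi_e$ satisfies every constraint of $\mathcal I_K$ except that of the edge $e$. The schedule $\psi$ satisfies the constraint of $e$.

**Proof:** Consider an edge $(u,v)$. If $v\notin P$, its constraint holds as in Lemma 3, since $X_v$ has been lowered by $\tau$ and $X_u$ by at most $\tau$.

If $u,v\in P$, then $(u,v)$ is an edge of $P$, because the graph is layered and has no parallel edges. Its constraint is tight under $\psi$. It is also tight under $\psi_e$, unless the edge is $e$.

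Finally, let $u\notin P$ and $v\in P$. The shortest path from $s_j$ to $v$ is unique, and all weights are multiples of $\Lambda$. Hence $d(s_j,u)+w(u,v)\ge d(s_j,v)+\Lambda$. Also $M\ge d(s_j,v)+\Lambda$. Together, these give

$$\psi_e(X_u)+w(u,v)\ \ge\ \psi(X_v)+\Lambda-\tau\ \ge\ \psi_e(X_v).$$

For the remaining constraints, note that all values $\psi_e(X_v)$ lie in $[\ell_j-\Lambda+1,\ \ell_j+M]\subseteq[0,H]$. Moreover, $\psi_e(X_{s_j})=\ell_j$ and $\psi_e(X_{t_j})=\ell_j+\theta_j+1$. Since $M\ge\theta_i+\Lambda$ for all $i$, the inequalities (2) hold. They imply the constraints of steps (3) and (4). ∎

**Lemma 8:** Every local refutation $\mathcal A$ of $\mathcal I_K$ has at least $K^4/2$ atoms.

**Proof:** We may assume $|\mathcal A|<\Lambda$. Fix a query $j$, with path $P$. Consider an atom that joins a node on $P$ to a node off $P$. There is at most one $\tau$ for which raising the former node by 1 changes the truth value of this atom under $\psi$. We can therefore fix $\tau\in[\Lambda]$ so that this happens to no atom of $\mathcal A$.

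The path $P$ has $4K$ stations. Cut its nodes into $2K$ consecutive segments with two stations each, and group these into $K$ disjoint consecutive pairs. Let $(U,V)$ be one such pair, and let $e$ be the edge of $P$ from $U$ to $V$.

Evaluate the atoms that join $U$ to $V$ under $\psi$, and all other atoms under $\psi_e$. The only input constraint between $U$ and $V$ is that of $e$. By Lemma 7, this truth assignment satisfies all the constraints. It is therefore not realizable on some triple of events.

This triple meets both $U$ and $V$, since otherwise $\psi_e$ would realize it. As $\psi$ does not realize it either, it carries an atom that does not join $U$ to $V$, and on which $\psi$ and $\psi_e$ disagree. This atom has an end in $U\cup V$, and exactly one of its ends is raised. By the choice of $\tau$, only three cases remain:

- (a) It joins a node of $V$ to $X_0$.
- (b) It joins a node of $V$ to a node of $P$ before $U$.
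- (c) It joins a node of $U$ to a node of $P$ after $V$.

Charge $(j,U,V)$ to this atom. Over all queries and pairs, there are $K^4$ charges.

We claim that a charged atom determines $j$. In case (a), the atom separates two consecutive integers, the smaller of which is $\psi(X_v)\in[\ell_j,\ell_j+\theta_j]$. These intervals are disjoint for different $j$.

In cases (b) and (c), the unique shortest path between the ends of the atom is a part of $P$ that contains a whole segment. It thus contains two stations $(t,a+tb)$ and $(t+1,a+(t+1)b)$, which determine $a$ and $b$.

Given $j$, each end of the atom lies in at most one set $U\cup V$. So every atom is charged at most twice. ∎

Since $S=O(K^{3+2/D})$ and $D$ is arbitrary, Lemma 8 gives the following.

**Theorem 3:** For every $\epsilon>0$, there is an explicit infinite family of inconsistent RDTPs, with constraints of Types 1 and 3 and polynomially bounded integer data, for which every local refutation has $\Omega(S^{4/3-\epsilon})$ atoms.

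## Short Certificates of Inconsistency

In this section, we will explain why Theorems 2 and 3 stop short of the exponent 2.

Consider a directed graph with at most $n$ nodes and positive weights. Take at most $n$ paths in it, each the unique shortest path between its ends. Let $pres(n)$ be the largest possible number of edges in their union. The results of (Coppersmith and Elkin 2006) on distance preservers give

$$\Omega(n^{4/3})\le pres(n)\le O(n^{3/2}).$$

**Lemma 9:** Let a directed graph have at most $n\ge3$ nodes and no negative cycle. Take at most $n$ pairs of distinct nodes at finite distance. There is a list of $O(pres(n)\log^2n)$ paths, each an edge or the concatenation of two earlier paths, that includes a shortest path for every pair.

**Proof:** Reweight the edges by a feasible potential, and add small generic positive amounts to them. The weights become positive, shortest paths become unique, and they are still shortest for the original weights. Call the shortest paths of our pairs the *given* paths.

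Let $V_0$ be the set of all nodes, and let $V_{k+1}$ keep each node of $V_k$ independently with probability $1/2$. Put $h=\lceil3\log_2n\rceil$ and $c=\lceil4\log_2n\rceil$. By a union bound, with probability at least $1-n2^{-h}-hn^22^{-c}>0$, both of the following hold:

- $V_h$ is empty.
- For every $k<h$, any $c$ consecutive $V_k$-nodes of a given path include a node of $V_{k+1}$.

Fix such sets. A *$k$-hop* is the part of a given path between two consecutive $V_k$-nodes. Consider the graph on $V_k$ whose edges are the $k$-hops, with their weights. The $k$-hops of a given path form a unique shortest path in this graph, because a competing sequence of hops would expand to a competing walk in the original graph. So there are at most $pres(n)$ distinct $k$-hops.

The 0-hops are edges, and every $(k+1)$-hop is a concatenation of at most $c$ $k$-hops. All hops can therefore be listed with $O(hc\cdot pres(n))$ entries.

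On a given path, at most $2c$ of the $k$-hops lie outside its $(k+1)$-hops, and there are no $h$-hops. The path is thus a concatenation of at most $2hc$ hops. Listing all the given paths takes $O(nhc)$ further entries. ∎

**Theorem 4:** Let $\pi$ be any exponent with $pres(n)=O(n^\pi)$; in particular, $\pi=3/2$ is allowed. Every inconsistent RDTP has a certificate of inconsistency that can be checked deterministically in $\tilde O(S^\pi)$ time. It also has a local refutation with $\tilde O(S^\pi)$ atoms.

**Proof:** If the Type 1 constraints are inconsistent, use a simple negative cycle. Otherwise, the formula $\Phi$ of Lemma 2 is unsatisfiable. Its implication graph then has simple paths from some variable to its negation and back (see (Aspvall *et al.* 1979)). These use $O(S)$ clauses.

Each conflict clause among them is justified by a path from $X_a$ to $X_b$ of weight less than $c'-c$, which is empty if $a=b$. The certificate consists of the two implication paths and the list that Lemma 9 provides for these $O(S)$ pairs. Each entry of the list stores its ends, its weight, and pointers to an edge or to two earlier entries. It can thus be checked in constant time.

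For the local refutation, take the input atoms, and add the atom $X_v-X_u\le w$ for every listed path from $X_u$ to $X_v$ of weight $w$. Consider a locally realizable assignment that satisfies the constraints. Every concatenation involves three events, so by induction all the added atoms are true.

Each of the $O(S)$ clauses then follows by an inference on $X_0$ and at most two other events. This is impossible, because these clauses are unsatisfiable. ∎

Theorem 4 limits Theorem 3 directly. It also limits Theorem 2, by the argument of (Carmosino *et al.* 2016). Suppose that a deterministic fine-grained reduction from formula satisfiability gave an exponent greater than $\pi$. Then, for some $c>\pi$ and $\delta>0$, it would run in time $2^{(1-\delta)n}|F|^{O(1)}$ when each RDTP that it asks about is charged $S^c$.

We could answer each of its questions by guessing and checking either a schedule or the certificate above. Unsatisfiability would then have proofs that can be verified in time $2^{(1-\delta)n}|F|^{O(1)}$. Unless such proofs exist, no reduction of this kind passes the exponent $3/2$, and none passes $4/3$ if $pres(n)=n^{4/3+o(1)}$.

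Improved upper bounds on distance preservers have recently been reported (see (Chen *et al.* 2026), arXiv:2612.23379 and arXiv:2612.47691). We do not use them here, but any improvement for weighted directed graphs can be substituted into Theorem 4.

## Conclusions and Future Work

We gave evidence that the disjunctions allowed in RDTPs, although tractable, cost a polynomial factor over STPs. Under Hypothesis 2, the existing approach of computing shortest paths from every event in a disjunction has the optimal exponent. An exponent of at least $4/3$ is necessary under the weaker Hypothesis 1, and is unconditionally necessary for local refutations.

Our hard networks are sparse, so the results leave room for faster algorithms on dense ones. It also remains open whether the quadratic bound follows from Hypothesis 1 by a randomized reduction, which Theorem 4 does not exclude.

## References

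Abboud A., Bringmann K., Hermelin D. and Shabtay D. Scheduling Lower Bounds via AND Subset Sum. *ICALP 2020.*

Abboud A., Hansen T. D., Vassilevska Williams V. and Williams R. Simulating Branching Programs with Edit Distance and Friends. *STOC 2016.*

Alman J. and Vassilevska Williams V. Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs. *arXiv:2610.06783, 2026.*

Aspvall B., Plass M. F. and Tarjan R. E. A Linear-Time Algorithm for Testing the Truth of Certain Quantified Boolean Formulas. *Information Processing Letters 8, 1979.*

Behrend F. A. On Sets of Integers Which Contain No Three Terms in Arithmetical Progression. *Proc. Nat. Acad. Sci. 32, 1946.*

Bernstein A., Nanongkai D. and Wulff-Nilsen C. Negative-Weight Single-Source Shortest Paths in Near-Linear Time. *FOCS 2022.*

Bodirsky M. and Mamino M. A Polynomial-Time Algorithm for Median-Closed Semilinear Constraints. *arXiv:1808.10068, 2018.*

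Carmosino M. L., Gao J., Impagliazzo R., Mihajlin I., Paturi R. and Schneider S. Nondeterministic Extensions of the Strong Exponential Time Hypothesis and Consequences for Non-reducibility. *ITCS 2016.*

Chen Y., Chen Y., Tan Z. and Yang M. Improved Bounds on Distance Preservers. *arXiv:2611.05878, 2026.*

Comin C. and Rizzi R. On Restricted Disjunctive Temporal Problems: Faster Algorithms and Tractability Frontier. *TIME 2018.*

Coppersmith D. and Elkin M. Sparse Sourcewise and Pairwise Distance Preservers. *SIAM J. Discrete Math. 20, 2006.*

Cygan M., Dell H., Lokshtanov D., Marx D., Nederlof J., Okamoto Y., Paturi R., Saurabh S. and Wahlström M. On Problems as Hard as CNF-SAT. *ACM Trans. Algorithms 12, 2016.*

Dechter R., Meiri I. and Pearl J. Temporal Constraint Networks. *Artificial Intelligence 49, 1991.*

Distance Preservers of Nearly Conjectured Size. *Preprint, arXiv:2612.23379.*

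Elekes G. Sums versus Products in Number Theory, Algebra and Erdős Geometry. *Paul Erdős and His Mathematics II, 2002.*

Hesse W. Directed Graphs Requiring Large Numbers of Shortcuts. *SODA 2003.*

Kogan S. and Parter M. Having Hope in Hops: New Spanners, Preservers and Lower Bounds for Hopsets. *FOCS 2022.*

Kumar T. K. S. On the Tractability of Restricted Disjunctive Temporal Problems. *ICAPS 2005.*

Lincoln A., Vassilevska Williams V. and Williams R. Tight Hardness for Shortest Cycles and Paths in Sparse Graphs. *SODA 2018.*

MIT Hardness Group, Brunner J., Demaine E. D., Frei F., Gomez T., Hecher M., Li J. and Lynch J. ETH is Dead, Long Live SH. *arXiv:2611.02650, 2026.*

Sartori C. S., Smet P. and Vanden Berghe G. Models and Algorithms for Simple Disjunctive Temporal Problems. *arXiv:2302.02644, 2023.*

Stergiou K. and Koubarakis M. Backtracking Algorithms for Disjunctions of Temporal Constraints. *AAAI 1998.*

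Strichman O., Seshia S. A. and Bryant R. E. Deciding Separation Formulas with SAT. *CAV 2002.*

Tsamardinos I. and Pollack M. E. Efficient Solution Techniques for Disjunctive Temporal Reasoning Problems. *Artificial Intelligence 151, 2003.*

Ullman J. D. and Yannakakis M. High-Probability Parallel Transitive-Closure Algorithms. *SIAM J. Computing 20, 1991.*

Vrana P. and Christandl M. Entanglement Distillation from Greenberger-Horne-Zeilinger Shares. *Comm. Math. Phys. 352, 2017.*

Weighted Distance Preservers via Four-Path Tail Swaps. *Preprint, arXiv:2612.47691.*
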